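# Recycled ADMM: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recycled ADMM (R-ADMM) alternates an exact decentralized ADMM step with a gradient step that reuses stored results. Zhang, Khalili and Liu state a convergence theorem for it, and for a variant with time- and node-dependent penalties (MR-ADMM), under two matrix inequalities. We give a short proof based on one identity in a suitable norm. It needs neither the first inequality nor a prior bound on the iterates, and it replaces the second by the usual step-size condition of gradient descent. When the nodes share a bounded penalty sequence, this proves the whole theorem under weaker hypotheses. When they do not, the theorem is false as stated, as a three-node example shows. The same identity then gives a corrected statement, and a small change to the algorithm restores the original conclusion. A short proof of the privacy bound is also included.

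## I. Introduction

In distributed learning, $N$ nodes minimize a sum of local objectives by exchanging iterates with their neighbors. Every iterate computed from local data reveals something about those data, so the privacy loss grows with the number of such computations.

Several private versions of the alternating direction method of multipliers (ADMM) address this problem. Zhang and Zhu [4] bound the loss of one node in one iteration, and Zhang, Khalili and Liu [3] bound the loss of a whole run. The latter authors then introduced R-ADMM [2] and MR-ADMM [1], in which only the odd iterations read the data. Their main convergence result is [1, Theorem IV.1], whose constant-penalty case is [2, Theorem III.1]. The arguments given there are the only ones we know of. They eliminate the even iterates and estimate the resulting cross terms one at a time.

In this paper we keep the even iterate and shift it by a multiple of the dual variable. A pair of iterations then moves the shifted variable by a symmetric positive definite matrix times the residual. Expanding two squares gives the descent inequality.

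The theorem of [1] cannot be proved in the generality claimed. With unequal penalties, the iterates may approach a non-optimal point, or no stationary point at all (Section VI-A). For nondecreasing bounded penalties, we prove the following under hypotheses weaker than its two matrix inequalities.

- If the nodes share a penalty sequence, as in R-ADMM, the iterates converge to an optimal solution.
- If the penalties differ but have fixed ratios, the iterates converge to a minimizer of a reweighted objective whenever one exists.
- If the penalties are arbitrary and the total objective is strongly convex, as in the learning problem of [1], the iterates converge to a pair satisfying the two stationarity equations in the theorem of [1]. This pair need not be optimal.

Our norm modifies the standard one for decentralized ADMM [5], [6]. The passage from descent to convergence is the variable-metric quasi-Fejér argument of Combettes and Vũ [7], which we write out. That unequal local steps can reweight an objective is known in federated optimization [8]. The new ingredient is the shift and the identity it produces.

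Sections II and III set up the problem and the algorithms. Section IV treats convergence and Section V privacy. Section VI contains the counterexamples and the repair, and Section VII concludes. The convergence proof occupies Appendices A–C.

## II. Preliminaries

### A. Problem Formulation

The network is a connected undirected graph on $N\ge2$ nodes. Node $i$ has neighbor set $\mathscr V_i$, degree $V_i$ and objective $O_i:\mathbb R^d\to\mathbb R$. The problem is
$$\min_f\ \sum_{i=1}^N O_i(f).\tag{1}$$

### B. Notation

Local variables are the rows $x_i$ of a matrix $x\in\mathbb R^{N\times d}$, and $g(x)$ is the matrix with rows $\nabla O_i(x_i)$. We use the Frobenius inner product and write $\|x\|_J^2=\langle x,Jx\rangle$. For a possibly nonsymmetric matrix, $J\succ0$ means $v^TJv>0$ for all $v\ne0$, which is how [1] uses it.

Let $D$ and $A$ be the degree and adjacency matrices, and put
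$$L=D-A,\qquad Q=D+A.$$
Both are positive semidefinite, and the kernel of $L$ is spanned by the all-ones vector $\mathbf 1$.

## III. Algorithms

### A. R-ADMM and MR-ADMM

Round $t\ge1$ consists of iterations $2t-1$ and $2t$. Their primal iterates are $x_t$ and $z_t$, and their common dual iterate is $y_t$ (written $2\Lambda$ in [1]). Given penalties $\eta_i(t)>0$ and a constant $\gamma\ge0$, set
$$W_t=\operatorname{diag}(\eta_i(t)),\qquad \delta_i(t)=2\eta_i(t)V_i+\gamma,\qquad \tilde D_t=\operatorname{diag}(\delta_i(t)).$$
Starting from any $z_0$ and from $y_0=0$, MR-ADMM computes
$$x_{t,i}=\arg\min_f\Big\{O_i(f)+\langle y_{t-1,i},f\rangle+\eta_i(t)\sum_{j\in\mathscr V_i}\big\|f-\tfrac12(z_{t-1,i}+z_{t-1,j})\big\|^2\Big\},\tag{2}$$
$$y_t=y_{t-1}+W_tLx_t,\tag{3}$$
$$z_t=x_t-\tilde D_t^{-1}\big(g(x_t)+y_t+W_tLx_t\big).\tag{4}$$
R-ADMM is the case $W_t=\eta I$. By (3) and $2D=L+Q$, the first-order condition of (2) is
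$$g(x_t)+y_t=W_tQ(z_{t-1}-x_t).\tag{5}$$
Eliminating $z$ from (3)–(5) gives the recursion in [1, Theorem IV.1].

### B. Private MR-ADMM

In round $t$, node $i$ draws an independent vector $\epsilon_{t,i}$ with density proportional to $\exp(-\alpha_i(t)\|\epsilon\|)$. It uses $O_i(f)+\langle\epsilon_{t,i},f\rangle$ in place of $O_i(f)$ throughout that round.

## IV. Convergence of Non-private MR-ADMM

The assumptions are those of [1].

***Assumption 1:*** Each $O_i$ is convex and differentiable.

***Assumption 2:*** Problem (1) has a solution.

***Assumption 3:*** Each $\nabla O_i$ is $M_i$-Lipschitz, with $M_i>0$.

We quote one textbook fact. Assumptions 1 and 3 imply cocoercivity [9, Theorem 2.1.5]:
$$\langle\nabla O_i(f)-\nabla O_i(f'),f-f'\rangle\ge M_i^{-1}\|\nabla O_i(f)-\nabla O_i(f')\|^2.\tag{6}$$

Call $(x,y)$ *stationary* if $g(x)+y=0$ and $Lx=0$. The stationary pairs are exactly
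$$a(f)=\big(\mathbf 1f,\,-g(\mathbf 1f)\big),$$
where $f\in\mathbb R^d$ is a row vector.

The theorem of [1] asserts that $(x_t,y_t)$ converges to a stationary pair, which is there identified with an optimal solution. Its hypotheses are that the penalties are nondecreasing and bounded, and that for some $\ell>0$, $\mu>1$ and all $t$,
$$I+W_{t+1}Q\tilde D_t^{-1}\succ\frac{\ell\mu}{2\sigma_t}(W_{t+1}L)^+D_M,\tag{i}$$
$$W_{t+1}Q\succ W_{t+1}Q\tilde D_t^{-1}\Big(W_tL+\frac2\ell W_{t+1}Q\Big)+\frac{\ell\mu}{2\sigma_t(\mu-1)}D_M.\tag{ii}$$
Here $D_M=\operatorname{diag}(M_i^2)$, $\sigma_t=\min_i\delta_i(t)$, and $(\cdot)^+$ is the pseudoinverse. Boundedness is written "$\eta_i(t)<+\infty$" in [1]. The proof there uses a finite limit of $W_t$, and Example 2 shows that finiteness of each term would not suffice.

We use only the following consequence of (ii).

**Lemma IV.1 [Step Size].** *If (ii) holds at time $t$, then $Q\succ0$ and $M_i<\frac34\delta_i(t)$ for all $i$.*

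*Proof.* See Appendix A. ∎

To see which stationary pairs the algorithm moves toward, define
$$F_t(f)=\sum_i\frac{O_i(f)+\langle y_{t,i},f\rangle}{\eta_i(t)}.$$
Since $\mathbf 1^TL=0$, equation (3) gives
$$\nabla F_t(f)=\mathbf 1^TW_t^{-1}\big(g(\mathbf 1f)+y_t\big)=\mathbf 1^TW_t^{-1}\big(g(\mathbf 1f)+y_{t-1}\big).\tag{7}$$
If every $W_t$ is a multiple of $W_1$, then (3) also gives $\mathbf 1^TW_1^{-1}y_t=0$ for all $t$. In that case every $F_t$ is a positive multiple of $F_1=\sum_iO_i/\eta_i(1)$.

For $Q\succ0$, put
$$P_t=W_t^{-1}\tilde D_t,\qquad H_t=(Q^{-1}+P_t^{-1})^{-1},\qquad G=(L+\mathbf 1\mathbf 1^T)^{-1}.$$
These matrices are symmetric positive definite. We measure the state $s_t=(z_t,y_t)$ in the norm
$$\|(z,y)\|_t^2=\|z+\tilde D_t^{-1}y\|_{H_t}^2+\|W_t^{-1}y\|_G^2.\tag{8}$$

**Lemma IV.2 [Descent].** *Let Assumptions 1 and 3 hold, let $Q\succ0$, and put $p_t=\tilde D_t^{-1}(g(x_t)+y_t)$. If $f$ minimizes $F_t$, then*
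$$\|s_{t-1}-a(f)\|_t^2-\|s_t-a(f)\|_t^2\ \ge\ \Delta_t:=\|x_t-p_t\|_L^2+\sum_i\frac{2\delta_i(t)-M_i}{2\eta_i(t)}\|p_{t,i}\|^2.$$

*Proof.* See Appendix B. ∎

**Theorem IV.1 [Sufficient Condition].** *Let Assumptions 1–3 hold, and let each sequence $\eta_i(t)$ be positive, nondecreasing and bounded. Suppose that (ii) holds at some time $t_0$, or merely that*
$$Q\succ0\quad\text{and}\quad M_i<2\delta_i(t_0)\ \text{ for all } i.\tag{9}$$
*Then $(x_t,y_t)$ and $(z_t,y_t)$ converge to the same stationary pair $a(f^*)$ in each of the following cases.*

*(a) Every $W_t$ is a multiple of $W_1$, and $\sum_iO_i/\eta_i(1)$ has a minimizer. Then $f^*$ is such a minimizer. In particular, whenever $\eta_i(t)=\eta(t)$ for all $i$, the iterates converge to a solution of (1).*

*(b) The function $\sum_iO_i$ is strongly convex.*

*Proof.* See Appendix C. ∎

Condition (9) says that the graph is not bipartite and that the step size $1/\delta_i$ in (4) is eventually below $2/M_i$. Condition (i) plays no role.

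## V. Privacy Analysis

For completeness we also prove the privacy theorem [1, Theorem V.1]. Node $i$ holds $B_i$ records. Let $v_i^n$ be the feature vector of its $n$-th record multiplied by the label $\pm1$, and let
$$O_i(f)=\frac C{B_i}\sum_{n=1}^{B_i}\mathscr L(\langle v_i^n,f\rangle)+\frac\rho NR(f),\qquad\|v_i^n\|\le1,\quad C,\rho>0.$$

***Assumption 4:*** $\mathscr L$ is twice differentiable, with $|\mathscr L'|\le1$ and $0\le\mathscr L''\le c_1$.

***Assumption 5:*** $R$ is of class $C^2$, with $\nabla^2R\succeq I$.

A run is *$\beta$-differentially private* if replacing one record changes the probability of any event concerning $(z_0,x_1,z_1,\dots,x_K,z_K)$ by a factor of at most $e^\beta$. The parameters and $z_0$ are independent of the data.

**Theorem V.1.** *Under Assumptions 4 and 5, $K$ rounds of private MR-ADMM are $\beta$-differentially private for*
$$\beta=\max_i\sum_{t=1}^K\frac{2C}{B_i}\Big(\frac{0.5\,c_1}{\rho/N+2\eta_i(t)V_i}+\alpha_i(t)\Big).$$

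*Proof.* See Appendix D. ∎

The bound in [1] has $1.4$ in place of $0.5$ and restricts $\eta_i(1)$. The method here is not new. It combines the change of variables of Chaudhuri et al. [10] with the treatment of determinants in [11], [12].

## VI. Discussion

### A. Counterexamples

Both examples use the triangle graph and $d=1$, so $Q=I+\mathbf 1\mathbf 1^T$ and $L=4I-Q$.

**Example 1 (unequal penalties).** Take $W_t=W=\operatorname{diag}(1,1,2)$ and
$$O_1(f)=O_2(f)=\phi(f)+3f,\qquad O_3(f)=\phi(f)-6f,$$
where $\phi(f)=f^2/2$ or $\phi(f)=\sqrt{1+f^2}$. Assumptions 1–3 hold with $M_i=1$, and the only solution of (1) is $0$.

Fix $\ell=\mu=2$. As $\gamma\to\infty$, the differences between the two sides of (i) and (ii) tend to $I$ and $WQ$, and
$$v^TWQv=v_1^2+v_2^2+\tfrac74v_3^2+\big(v_1+v_2+\tfrac32v_3\big)^2.$$
Thus all hypotheses of [1, Theorem IV.1] hold for large $\gamma$. However, $\mathbf 1^TW^{-1}y_t=0$ for all $t$, so a limit $a(f)$ must satisfy
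$$0=\mathbf 1^TW^{-1}g(\mathbf 1f)=\tfrac52\phi'(f)+3.$$
For $\phi=f^2/2$, Theorem IV.1 shows that every node converges to $-6/5$ instead of $0$. For $\phi=\sqrt{1+f^2}$ the equation has no solution, so the iterates converge to no stationary pair. Hence optimality cannot be added to part (b), and its hypothesis cannot simply be dropped.

**Example 2 (unbounded penalties).** Take $O_i=f^2/2$, $\gamma=0$, $\ell=8$, $\mu=2$, and the common penalty $\eta=\eta(t)=2^{t+1}$. Conditions (i) and (ii) become $I+Q/2\succ\eta^{-2}L^+$ and $\eta^2Q^2\succ8I$, and both hold. Starting from $z_0=\mathbf 1$,
$$y_t=0,\qquad x_t=\frac{4\eta}{4\eta+1}z_{t-1},\qquad z_t=\frac{4\eta-1}{4\eta+1}z_{t-1}.$$
Since $\sum_t1/\eta(t)<\infty$, the limit is $(b\mathbf 1,0)$ with $b>0$, which is not stationary.

### B. Comparison with the Earlier Argument

The last step of [1, Appendix A] infers optimality from stationarity. This requires $\mathbf 1^Ty=0$ in the limit, which fails in Example 1. That argument also assumes that the iterates are bounded.

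In addition, both [1] and [2] discard $\langle x-x^*,WQ\tilde D^{-1}(g(x)-g(x^*))\rangle$ as nonnegative. It can be negative even for a common penalty. On the triangle, $g(x)=(x_1,0,0)^T$, $x^*=0$ and $x=(1,-3,0)^T$ give $x^TQg(x)=-1$. The norm (8) avoids this term, because convexity is then needed only with diagonal weights.

### C. Node-Dependent Penalties with the Correct Limit

A common dual step, as in [3], removes the bias if it is used in all the coupling terms. Fix $0<\theta<\min_i\eta_i(1)$. Replace $W_tL$ by $\theta L$ in (3) and (4), and replace (2) by
$$x_{t,i}=\arg\min_f\big\{O_i(f)+\langle y_{t-1,i}+\theta(Lz_{t-1})_i,f\rangle+\eta_i(t)V_i\|f-z_{t-1,i}\|^2\big\}.$$
With $\eta_i(t)$ in place of $\theta$, this would be (2). Only node $i$ needs to know $\eta_i(t)$.

Equations (3)–(5) now hold with $\theta I$ in place of $W_t$, with $Q_t=2W_tD/\theta-L\succ0$ in place of $Q$, and with $\tilde D_t$ unchanged. Also $P_t=\tilde D_t/\theta\succeq L+Q_t$, which is the only relation between these matrices used in Appendix B. Since now $F_t=\theta^{-1}\sum_iO_i$, the proof of part (a) applies unchanged.

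The modified iterates therefore converge to a solution of (1) under Assumptions 1–3, on every connected graph, for all nondecreasing bounded node-dependent penalties with $M_i<2\delta_i(t_0)$.

## VII. Conclusion

One identity in the norm (8) accounts for the convergence of recycled ADMM under a local step-size condition. The quantity conserved by the dual update determines the limit. A shared penalty gives an optimal solution, while node-dependent penalties in general require a correction such as that of Section VI-C.

## References

[1] X. Zhang, M. M. Khalili and M. Liu, "Recycled ADMM: Improving the privacy and accuracy of distributed algorithms," arXiv:1910.04581, 2019.

[2] X. Zhang, M. M. Khalili and M. Liu, "Recycled ADMM: Improve privacy and accuracy with less computation in distributed algorithms," *Allerton Conference*, 2018, arXiv:1810.03197.

[3] X. Zhang, M. M. Khalili and M. Liu, "Improving the privacy and accuracy of ADMM-based distributed algorithms," *ICML*, 2018, arXiv:1806.02246.

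[4] T. Zhang and Q. Zhu, "Dynamic differential privacy for ADMM-based distributed classification learning," *IEEE Trans. Inf. Forensics Security*, vol. 12, 2017.

[5] W. Shi, Q. Ling, K. Yuan, G. Wu and W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[6] Q. Ling, Y. Liu, W. Shi and Z. Tian, "Weighted ADMM for fast decentralized network optimization," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[7] P. L. Combettes and B. C. Vũ, "Variable metric quasi-Fejér monotonicity," *Nonlinear Analysis*, vol. 78, 2013, arXiv:1206.5705.

[8] J. Wang, Q. Liu, H. Liang, G. Joshi and H. V. Poor, "Tackling the objective inconsistency problem in heterogeneous federated optimization," *NeurIPS*, 2020, arXiv:2007.07481.

[9] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[10] K. Chaudhuri, C. Monteleoni and A. D. Sarwate, "Differentially private empirical risk minimization," *J. Mach. Learn. Res.*, vol. 12, 2011.

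[11] R. Redberg and Y.-X. Wang, "Privately publishable per-instance privacy," *NeurIPS*, 2021, arXiv:2111.02281.

[12] Y. H. Cho and W. W. Sun, "Privacy-preserving dynamic assortment selection," arXiv:2410.22488.

## Appendix A: Proof of Lemma IV.1

Suppose $Qv=0$ with $v\neq0$. Testing (ii) on $W_{t+1}^{-1}v$ makes the left side zero and the right side positive, a contradiction. So $Q\succ0$.

Next compare the $(i,i)$ entries in (ii). Write $b=\eta_i(t+1)V_i$ and $\delta_i=\delta_i(t)$. Since $\eta_j(t)/\delta_j\le\frac12$ for every $j$,
$$(W_{t+1}Q\tilde D_t^{-1}W_tL)_{ii}\ge-\eta_i(t+1)\sum_{j\in\mathscr V_i}\frac{\eta_j(t)}{\delta_j}\ge-\frac b2.$$
Also $(W_{t+1}Q\tilde D_t^{-1}W_{t+1}Q)_{ii}\ge b^2/\delta_i$, because all factors have nonnegative entries. Using $\sigma_t\le\delta_i$ and $\mu/(\mu-1)>1$, we obtain
$$\frac{3b}2>\frac1{\delta_i}\Big(\frac2\ell b^2+\frac\ell2M_i^2\Big)\ge\frac{2bM_i}{\delta_i}.\qquad∎$$

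## Appendix B: Proof of Lemma IV.2

Drop the index $t$ from the parameters and from $p_t$. Write $a(f)=(x^*,y^*)$ and
$$x=x_t-x^*,\qquad h=W^{-1}\big(g(x_t)-g(x^*)\big),\qquad u=W^{-1}(y_t-y^*),\qquad r=h+u=Pp.$$
By (7), $\mathbf 1^Tu=\nabla F_t(f)=0$. Since $GL=I-\mathbf 1\mathbf 1^T/N$, it follows that $\langle u,GLx\rangle=\langle u,x\rangle$ and $\|Lx\|_G^2=\|x\|_L^2$.

For $s_t-a(f)$, equation (4) shows that the two vectors measured in (8) are
$$w:=x-P^{-1}(h+Lx)\qquad\text{and}\qquad u.$$
For $s_{t-1}-a(f)$, equations (5) and (3) show that they are
$$x+Q^{-1}r+P^{-1}(u-Lx)=w+H^{-1}r\qquad\text{and}\qquad u-Lx.$$
Expand the two squares. The terms $\pm2\langle u,x\rangle$ cancel:
$$\begin{aligned}
\|s_{t-1}-a(f)\|_t^2-\|s_t-a(f)\|_t^2
&=2\langle w,r\rangle+\|r\|_{Q^{-1}+P^{-1}}^2-2\langle u,x\rangle+\|x\|_L^2\\
&=2\langle h,x-p\rangle-2\langle Lx,p\rangle+\|x\|_L^2+\|p\|_P^2+\|r\|_{Q^{-1}}^2\\
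&=2\langle h,x-p\rangle+\|x-p\|_L^2+\|p\|_{P-L}^2+\|r\|_{Q^{-1}}^2.
\end{aligned}$$
The second term in the last line equals $\|x_t-p\|_L^2$. Since $P\succeq2D=L+Q$, the third is nonnegative, and the fourth is at least
$$\|r\|_{P^{-1}}^2=\sum_i\frac{\delta_i}{\eta_i}\|p_i\|^2.$$
For the first term, (6) gives in each row
$$2\langle h_i,x_i-p_i\rangle\ge\frac{2\eta_i}{M_i}\|h_i\|^2-2\langle h_i,p_i\rangle\ge-\frac{M_i}{2\eta_i}\|p_i\|^2.$$
Adding these bounds gives $\Delta_t$. ∎

## Appendix C: Proof of Theorem IV.1

By Lemma IV.1 we may assume (9). Take $t\ge t_0$, and let $c$ denote constants independent of $t$. The penalties are monotone and bounded, so $\omega_t=\|W_{t+1}-W_t\|$ is summable, and the coefficients of $\|p_{t,i}\|^2$ in $\Delta_t$ have a positive lower bound.

The positive definite form (8) depends smoothly on the penalties, which lie in a compact box in $(0,\infty)^N$. Hence the norms $\|\cdot\|_t$ are uniformly equivalent to the Euclidean norm, and $\|\cdot\|_{t+1}\le(1+c\omega_t)\|\cdot\|_t$.

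*Reference points.* There are minimizers $f_t$ of $F_t$ with
$$\|f_{t+1}-f_t\|\le c\,\omega_t\|s_t-a(f_t)\|_t.\tag{10}$$
In case (a), take every $f_t$ equal to any one minimizer of $F_1$.

In case (b), let $\bar\eta$ bound the penalties. Then $F_t-\bar\eta^{-1}\sum_iO_i$ is convex, so the $F_t$ are strongly convex with a common modulus $m>0$. By (7), their minimizers satisfy
$$m\|f_{t+1}-f_t\|\le\|\nabla F_{t+1}(f_t)-\nabla F_t(f_t)\|=\big\|\mathbf 1^T(W_{t+1}^{-1}-W_t^{-1})(g(\mathbf 1f_t)+y_t)\big\|.$$
This gives (10), because $g(\mathbf 1f_t)+y_t$ is the second component of $s_t-a(f_t)$.

*Summation.* Put $e_t=\|s_t-a(f_t)\|_t^2$. The map $a$ is Lipschitz, so Lemma IV.2 and (10) give
$$e_{t+1}+\Delta_{t+1}\le\|s_t-a(f_{t+1})\|_{t+1}^2\le(1+c\omega_t)e_t.$$
As $\prod_t(1+c\omega_t)<\infty$, the sequence $e_t$ is bounded. Thus $e_{t+1}+\Delta_{t+1}\le e_t+c\omega_t$, so $e_t$ converges and $\Delta_t\to0$. By (10), $f_t$ converges, and therefore $s_t$ is bounded. From $\Delta_t\to0$ and (4),
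$$g(x_t)+y_t\to0,\qquad Lx_t\to0,\qquad z_t-x_t\to0.\tag{11}$$

*The limit.* Choose a convergent subsequence of $s_t$. By (11) its limit is a stationary pair $a(f^*)$, and by (7), $\nabla F_t(f^*)\to0$ along it.

In case (a), this shows that $f^*$ minimizes $F_1$, so we may run the argument above with $f_t\equiv f^*$. In case (b), the bound $m\|f_t-f^*\|\le\|\nabla F_t(f^*)\|$ shows that the limit of $f_t$ is $f^*$.

In both cases the convergent sequence $e_t$ tends to zero along the subsequence, so $e_t\to0$ and $s_t\to a(f^*)$. By (11), $(x_t,y_t)$ has the same limit. ∎

## Appendix D: Proof of Theorem V.1

By (5), the noisy gradient in (4) equals $W_tQ(z_{t-1}-x_t)-y_t$. So $y_t$ and $z_t$ are data-independent functions of $z_0,x_1,\dots,x_t$. Given the earlier rounds, the rows of $x_t$ are independent, and replacing a record $v$ at node $i$ affects only the law of row $i$.

That row minimizes $\Phi(f)+b\,\mathscr L(\langle v,f\rangle)+\langle\epsilon_{t,i},f\rangle$. Here $b=C/B_i$, the function $\Phi$ does not involve $v$, and $\nabla^2\Phi\succeq mI$ with $m=\rho/N+2\eta_i(t)V_i$. By strong convexity, the first-order condition defines a differentiable bijection $f\mapsto\epsilon_{t,i}$.

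Write $v$ as a column. A change of variables and the identity $\det(J+\lambda vv^T)=(1+\lambda v^TJ^{-1}v)\det J$ show that, up to a data-independent constant, the row has density
$$\exp\big(-\alpha_i(t)\|\nabla\Phi+b\mathscr L'v\|\big)\cdot\det\nabla^2\Phi\cdot\big(1+b\mathscr L''\,v^T(\nabla^2\Phi)^{-1}v\big).$$
Replacing $v$ multiplies the first factor by at most $e^{2b\alpha_i(t)}$ and leaves the second unchanged. The third always lies in $[1,e^{bc_1/m}]$. Multiplying these bounds over $t=1,\dots,K$ and maximizing over $i$ proves the theorem. ∎
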